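# The Exact Price of Heavy Tails for High Moments in Mean Estimation with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $L^k$ risk of estimating a mean in $\mathbb R^d$ from $n$ independent observations whose covariance $\Sigma$ is finite and unknown. A recent result shows that, in fixed dimension, the Gaussian confidence radius is attainable to first order at a prescribed high confidence level. We prove that the analogous statement for moments is false, and we determine the loss. If $k\to\infty$, $k/n\to0$, and the effective rank of $\Sigma$ is $o(k)$, then the minimax ratio of the $L^k$ risk to that of the Gaussian sample mean converges to $\sqrt2$. In this regime, heavy tails double the required sample size. More generally, for $k\le n$, $k\to\infty$, and effective rank $o(k)$, the minimax risk in units of $\|\Sigma\|_{\rm op}^{1/2}$ is

$$(1+o(1))\exp\Big\{\frac{H(\alpha/2)-H(\alpha)}{\alpha}\Big\},\qquad \alpha=\frac kn,$$

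where $H$ is the binary entropy. The lower bound uses two-point distributions. The matching estimator depends on $k$ but not on $\Sigma$, and the ambient dimension is unrestricted. We also show that, for every fixed $k>2$, the Gaussian risk is unattainable as $n\to\infty$.

## 1 INTRODUCTION

Two facts suggest that Gaussian data are the hardest case for mean estimation under finite covariance. First, the mean squared error of the sample mean is the same for all distributions with a given covariance. Second, it is shown in [1] that in fixed dimension an estimator tuned to a failure probability $\delta$ attains the Gaussian confidence radius up to a factor $1+o(1)$, when $\log(1/\delta)\to\infty$ and $\log(1/\delta)=o(n)$. Neither result requires the covariance to be known.

The $k$th moment of a Gaussian error comes mainly from deviations of probability about $e^{-k/2}$. One might therefore expect sharp quantiles to lead to sharp moments. We ask: *without knowing the covariance, can an estimator match the $k$th moment of the Gaussian error, and if not, what is the smallest possible loss?*

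Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$, mean $\mu$, and covariance $\Sigma\ne0$. For a real number $k\ge2$ and $Z\sim\mathcal N(0,\Sigma)$, define

$$\mathcal R_k(\hat\mu,P):=\big(\mathbb E\|\hat\mu-\mu\|^k\big)^{1/k},\qquad \mathcal G_k(\Sigma):=\big(\mathbb E\|Z\|^k\big)^{1/k}.$$

The benchmark is $\mathcal G_k(\Sigma)/\sqrt n$, the risk of the sample mean for Gaussian data. Throughout, $\lambda=\|\Sigma\|_{\rm op}$, and $r=\operatorname{tr}(\Sigma)/\lambda\in[1,d]$ is the effective rank. Estimators may depend on $n$, $d$, and $k$.

The obstruction is visible for the laws

$$P_p=(1-p)\delta_0+p\,\delta_{\mathbf u},\qquad 0<p<1,$$

where $\mathbf u$ is a fixed unit vector. As $p\to0$, a sample with $j$ copies of $\mathbf u$ has probability of order $p^j$, whereas the permitted $k$th moment has order $p^{k/2}$. The estimator must therefore return $0$ whenever $j<k/2$. This rule is costly at $p=k/n$. Our main task is to show that, to first order, no distribution with effective rank $o(k)$ forces a larger cost.

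### 1.1 Main results

Let $H(x)=-x\log x-(1-x)\log(1-x)$, and put

$$\kappa(\alpha):=\exp\Big\{\frac{H(\alpha/2)-H(\alpha)}{\alpha}\Big\},\qquad 0<\alpha\le1 .$$

Expanding the logarithms gives

$$\log\kappa(\alpha)=\frac12\log\frac{2\alpha}{e}+\sum_{j\ge2}\frac{1-2^{-j}}{j(j-1)}\,\alpha^{j-1}. \tag{1}$$

Hence $\sqrt{e/\alpha}\,\kappa(\alpha)$ increases from $\sqrt2$ at $\alpha=0$ to $2\sqrt e$ at $\alpha=1$.

**Theorem 1 (Exact price for high moments).** *Consider any sequence of parameters $(n,k,d,\bar r)$ with $k\le n$, $k\to\infty$, $k/n\to\alpha\in[0,1]$, and $1\le\bar r=o(k)$. Let $P$ range over the distributions on $\mathbb R^d$ with finite nonzero covariance of effective rank at most $\bar r$. Then*

$$\inf_{\hat\mu}\ \sup_P\ \frac{\mathcal R_k(\hat\mu,P)}{\mathcal G_k(\Sigma)/\sqrt n}\ \longrightarrow\ \begin{cases}\sqrt2,&\alpha=0,\\[2pt] \sqrt{e/\alpha}\,\kappa(\alpha),&0<\alpha\le1.\end{cases}$$

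For fixed $d$ one may take $\bar r=d$. The class is then the one treated in [1], for which the corresponding ratio of quantiles tends to one. Theorem 1 follows from two finite-sample bounds.

**Theorem 2 (Finite-sample bounds).** *Let $d\ge1$ and $2\le k\le n$.*

*(a) Every estimator $\tilde\mu$ satisfies*

$$\sup_{0<p<1}\frac{\mathcal R_k(\tilde\mu,P_p)}{\sqrt{p(1-p)}}\ \ge\ (30k^{3/2})^{-1/k}\,\kappa(k/n).$$

*(b) There is a Borel measurable estimator $\hat\mu_{n,k}$ such that, for every $P$ with finite nonzero covariance,*

$$\frac{\mathcal R_k(\hat\mu_{n,k},P)}{\sqrt\lambda}\ \le\ \min\Big\{1+C\Big(\frac rk\Big)^{1/3}+C\Big(\frac rk\Big)^{1/2},\ \ (2ek)^{(d^2+d+2)/k}\Big\}\,\kappa(k/n),$$

*where $C$ is a universal constant.*

In fixed dimension the two bounds agree up to a factor $1+O_d(\log k/k)$, uniformly in $n\ge k$. The range $k\le n$ is essentially complete, since the supremum in (a) is infinite when $k>n+1$ (Section 5.1).

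Part (a) separates the risk from the Gaussian benchmark only when $k$ is large. A different argument shows that the separation begins immediately above $k=2$, the order at which the sample mean attains the benchmark exactly.

**Theorem 3 (A gap at every order above two).** *For each $k>2$ there are $\varepsilon_k>0$ and $n_k<\infty$ with the following property. For all $n\ge n_k$, all $d\ge1$, and every estimator $\tilde\mu$, some law $P_p$, with covariance $\Sigma_p$, satisfies*

$$\mathcal R_k(\tilde\mu,P_p)\ge(1+\varepsilon_k)\,\mathcal G_k(\Sigma_p)/\sqrt n .$$

### 1.2 Related work

Work on sharp constants has concentrated on quantiles. On the line, Catoni [7] attained the Gaussian constant given a variance bound, and Lee and Valiant [14] attained it without one. Van Parys and Zwart [18] found exact error exponents for known scalar moment classes. For vectors, Lugosi and Mendelson [16] obtained the optimal order, Gupta, Hopkins and Price [12] improved on the constant given by Jung's theorem, and [1] reached the Gaussian constant in fixed dimension.

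The closest negative result is due to Devroye, Lerasle, Lugosi and Oliveira [11, Theorem 3.2]. Using Poisson laws, they show that an unknown variance rules out sub-Gaussian deviations over a sufficiently wide range of confidence levels. A moment bound requires only polynomial tails. Indeed, in one dimension and for $k$ at most a small multiple of $n$, integrating their median-of-means bound [11, Lemma 4.1] gives $L^k$ risk of the Gaussian order. The question here is therefore the constant. Hammouda, Minsker and Ndaoud [13] study another consequence of unknown variance, namely its effect on observable confidence intervals.

The principle that high accuracy at one law forces a loss at another is familiar from Lepski [15] and Brown and Low [6]. The limiting gamma priors used for Theorem 3 follow the method of Blyth [5].

The upper bound takes three ideas from [1]: the quadratic likelihood with its dual form, the use of matrix geometric means, and the selection of a point from an intersection of balls. Our convexity lemma is related to reverse projections on log-convex sets [10], to the extremality of two-point laws under mean and variance constraints [17], and to geodesic convexity of location-scatter likelihoods [3]. The calibration combines PAC-Bayesian smoothing, as in Catoni and Giulini [8], with Gaussian rounding for logarithms of quadratic forms, as in [2, 4].

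We are not aware of an earlier determination of the constant in Theorem 1, even for $d=1$.

### 1.3 Construction outline

A candidate $(m,v)$ proposes the mean $m$ and the covariance bound $vI_d$. The construction in [1] retains the candidates whose statistic $\mathcal L_n(m,v)$ is below a threshold. A moment involves every confidence level, so we retain all candidates and give each a ball of radius $\kappa(k/n)\sqrt v\,e^{\mathcal L_n(m,v)/k}$.

We show that a minimizer of $\mathcal L_n(m,v)+\frac k2\log v$ has its mean in all these balls. Any two candidates with different means lie on the curve of means and variances of a two-point family. Along this curve, the statistic is at least as convex as the negative Bernoulli log-likelihood. This reduces the claim to a scalar inequality that does not involve $d$. The $k$th power of the error is then bounded by a multiple of $e^{\mathcal L_n(\mu,v)}$, whose expectation we control for $v$ slightly larger than $\lambda$.

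Sections 2 and 3 give the probabilistic and geometric bounds. Section 4 proves Theorem 2(b), and Section 5 proves the remaining results. The appendices contain the proofs of the lemmas.

## 2 LIKELIHOOD AND EXPONENTIAL MOMENT BOUNDS

### 2.1 Quadratic likelihood and weights

For $m\in\mathbb R^d$ and $v>0$, let $y_i=(1,(X_i-m)^\top/\sqrt v)^\top$. The isotropic form of the statistic in [1] is

$$\mathcal L_n(m,v)=\max_{A\succeq0,\ \operatorname{tr}A=1}\ \sum_{i=1}^n\log(y_i^\top Ay_i). \tag{2}$$

The choice $A=\operatorname{diag}(1,0,\dots,0)$ shows that $\mathcal L_n\ge0$. Since $e^{\mathcal L_n}$ is the maximum of a continuous function over a fixed compact set, $\mathcal L_n$ is jointly continuous in $(m,v)$ and the sample. Put

$$\xi(x)=\begin{pmatrix}1\\x\end{pmatrix},\qquad S(m,v)=\begin{pmatrix}1&m^\top\\ m&mm^\top+vI_d\end{pmatrix}.$$

Call $w\in(0,\infty)^n$ *feasible* for $(m,v)$ if $\frac1n\sum_iw_i\,\xi(X_i)\xi(X_i)^\top\preceq S(m,v)$.

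**Lemma 2.1 (Dual form).** *The statistic $\mathcal L_n(m,v)$ is the minimum of $-\sum_i\log w_i$ over feasible $w$.*

This is a form of [1, Lemma 2.1]. Appendix A includes the short proof.

### 2.2 Calibration by effective rank

The maximal inequality in [1] bounds the tail of the statistic at the true moments, with constants depending on $d$. We need its full exponential moment. Inflating the variance makes this moment bounded uniformly in $n$.

**Lemma 2.2 (Exponential moment).** *Let the observations have mean $\mu$ and finite covariance $\Sigma\neq0$.*

*(a) If $J\ge2$ is an integer and $v\ge\lambda J^2/(J-1)^2$, then*

$$\log\mathbb E\,e^{\mathcal L_n(\mu,v)}\le3J\Big(1+\frac{(J+1)\operatorname{tr}\Sigma}{v}\Big).$$

*(b) If $v>\lambda$, then*

$$\log\mathbb E\,e^{\mathcal L_n(\mu,v)}\le(d^2+d+1)\log\frac{2e}{1-\lambda/v}.$$

The proof is in Appendix A.

## 3 A GEOMETRIC BOUND FOR THE PENALIZED LIKELIHOOD

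The sample is fixed throughout this section. Write

$$\operatorname{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

For distinct $a,b\in\mathbb R^d$, the *arc* from $a$ to $b$ is the curve of candidates

$$m(p)=(1-p)a+pb,\qquad v(p)=\|b-a\|^2p(1-p),\qquad 0<p<1 .$$

In the coordinates $(m,\sqrt v)$, arcs are geodesics of the hyperbolic upper half-space.

Any two candidates $(m_0,v_0)$ and $(m_1,v_1)$ with $m_0\ne m_1$ lie on an arc. To see this, parametrize the line through $m_0$ and $m_1$ by length. Take the quadratic with leading coefficient $-1$ whose values at these points are $v_0$ and $v_1$. Its two roots give $a$ and $b$.

**Lemma 3.1 (Convexity along arcs).** *For every arc and every $q\in[0,1]$, the function*

$$\frac1n\mathcal L_n(m(p),v(p))-\operatorname{kl}(q,p)$$

*is convex in $\omega=\log\frac p{1-p}$.*

**Lemma 3.2 (Scalar bounds).** *Let $0<\alpha<1$, $\beta=(1-\alpha)/\alpha$, and $0\le t<p<1$.*

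*(a) With $q=(1-\alpha)t+\alpha/2$,*

$$\frac{p-t}{\sqrt{p(1-p)}}\,e^{-\operatorname{kl}(q,p)/\alpha}\le\kappa(\alpha).$$

*(b) If $t\ge1/2$, then*

$$\frac{p-t}{\sqrt{t(1-t)}}\,e^{-\beta\operatorname{kl}(t,p)}\le\kappa(\alpha).$$

Both lemmas are proved in Appendix B. Equality holds in Lemma 3.2(a) at $t=0$ and $p=\alpha$, which is the configuration described in the introduction.

**Proposition 3.3 (Pathwise error bound).** *Let $0<k<n$, and suppose that $(m_0,v_0)$ minimizes $\mathcal L_n(m,v)+\frac k2\log v$ over $\mathbb R^d\times(0,\infty)$. Then every candidate $(m,v)$ satisfies*

$$\|m_0-m\|\le\kappa(k/n)\,\sqrt v\;e^{\mathcal L_n(m,v)/k}.$$

*Proof.* Assume $m\neq m_0$, and put $\alpha=k/n$. Choose an arc on which $(m_0,v_0)$ has parameter $t$ and $(m,v)$ has a larger parameter. Define

$$\ell(p)=\frac1n\mathcal L_n(m(p),v(p)),\qquad x(p)=\frac{p-t}{\sqrt{p(1-p)}}=(1-t)e^{\omega/2}-te^{-\omega/2}.$$

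The function $x$ is increasing, and $x(p)=\|m(p)-m_0\|/\sqrt{v(p)}$ for $p>t$. It suffices to prove

$$x(p)e^{-\ell(p)/\alpha}\le\kappa(\alpha),\qquad t<p<1. \tag{3}$$

Set $q=(1-\alpha)t+\alpha/2$, and let

$$f(p)=\ell(p)-\operatorname{kl}(q,p),\qquad g(p)=\ell(p)+\frac\alpha2\log[p(1-p)].$$

Collecting the coefficients of $\log p$ and $\log(1-p)$ gives

$$\operatorname{kl}(q,p)+\frac\alpha2\log[p(1-p)]=(1-\alpha)\operatorname{kl}(t,p)+(1-\alpha)H(t)-H(q). \tag{4}$$

Thus $g-f$ equals $(1-\alpha)\operatorname{kl}(t,\cdot)$ plus a constant, and has derivative zero at $t$. By hypothesis, $g$ is minimized at $t$. The right derivative of $f$ at $t$ is therefore nonnegative. By Lemma 3.1, $f$ is nondecreasing on $[t,1)$.

Suppose first that $t\le1/2$, so that $q\ge t$. For $p\ge q$ we have $f(p)\ge f(q)=\ell(q)\ge0$. Hence $\ell(p)\ge\operatorname{kl}(q,p)$, and Lemma 3.2(a) gives (3). For $t<p<q$, the left side of (3) is at most $x(q)$. Lemma 3.2(a), evaluated at $p=q$, gives $x(q)\le\kappa(\alpha)$.

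Suppose now that $t>1/2$. From $f(p)\ge f(t)$, identity (4), and $\ell(t)\ge0$, we obtain

$$g(p)\ge\frac\alpha2\log[t(1-t)]+(1-\alpha)\operatorname{kl}(t,p).$$

The left side of (3) equals $(p-t)e^{-g(p)/\alpha}$, so Lemma 3.2(b) completes the proof. $\square$

## 4 THE ESTIMATOR AND STATISTICAL GUARANTEE

For $2\le k\le n$, define

$$\mathcal C_k=\bigcap_{m\in\mathbb R^d,\ v>0}\overline B\Big(m,\ \kappa(k/n)\sqrt v\,e^{\mathcal L_n(m,v)/k}\Big).$$

This set is compact and convex. We show below that it is never empty, and we let $\hat\mu_{n,k}$ be its point of minimum norm.

### 4.1 Proof of Theorem 2(b)

**1. Distinct observations.** Suppose that $n\ge2$, $0<k<n$, and the observations have pairwise distances at least $2\rho>0$. Let $F(m,v)=\mathcal L_n(m,v)+\frac k2\log v$. The choice $A=I_{d+1}/(d+1)$ in (2) gives

$$F(m,v)\ge\sum_{i=1}^n\log\Big(1+\frac{\|X_i-m\|^2}{v}\Big)+\frac k2\log v-n\log(d+1).$$

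The right side tends to infinity as $v\to\infty$, uniformly in $m$. The same holds as $v\to0$, because at least $n-1$ of the distances $\|X_i-m\|$ are at least $\rho$, and $n-1>k/2$. For $v$ in a compact subset of $(0,\infty)$, it tends to infinity as $\|m\|\to\infty$. Hence $F$ has a minimizer, and Proposition 3.3 shows that the balls have a common point.

**2. Arbitrary samples.** Approximate a given sample by samples with distinct points. If $k=n$, also approximate $k$ from below. For each fixed $(m,v)$, the radius of the ball is continuous in the sample and in $k$. The common points from Step 1 are bounded, since they lie in the balls for $(m,v)=(0,1)$. Any limit point belongs to $\mathcal C_k$.

**3. Measurability.** By the same continuity, the set of pairs $(\mathbf x,z)$ with $z\in\mathcal C_k(\mathbf x)$ is closed. For each closed $K\subset\mathbb R^d$, the function

$$\rho_K(\mathbf x)=\inf\{\|z\|:z\in\mathcal C_k(\mathbf x)\cap K\}$$

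is therefore lower semicontinuous. The event $\{\hat\mu_{n,k}\in K\}$ equals $\{\rho_K=\rho_{\mathbb R^d}\}$, so it is Borel.

**4. The moment bound.** For every $v>0$, the estimator lies in the ball attached to $(\mu,v)$. Taking $k$th powers and expectations gives

$$\frac{\mathcal R_k(\hat\mu_{n,k},P)}{\kappa(k/n)\sqrt\lambda}\le\sqrt{\frac v\lambda}\,\Big(\mathbb E\,e^{\mathcal L_n(\mu,v)}\Big)^{1/k}. \tag{5}$$

The parameter $v$ appears only in the analysis, so it may depend on $\Sigma$.

**5. Choice of $v$.** If $r\le k$, put

$$\varepsilon=(r/k)^{1/3},\qquad J=\lceil1/\varepsilon\rceil+1\le3/\varepsilon,\qquad v=\lambda J^2/(J-1)^2.$$

Then $\sqrt{v/\lambda}\le1+\varepsilon$, and the bound in Lemma 2.2(a) is at most $6J^2r\le54k\varepsilon$. The right side of (5) is at most $(1+\varepsilon)e^{54\varepsilon}\le1+C\varepsilon$.

If $r>k$, take $J=2$ and $v=4\lambda r/k$. The bound in Lemma 2.2(a) is $6+9k/2\le8k$, so the right side of (5) is at most $2e^8\sqrt{r/k}$.

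Finally, take $v=\lambda k/(k-1)$ in Lemma 2.2(b). Since $(v/\lambda)^{k/2}\le2$, the right side of (5) is at most $(2ek)^{(d^2+d+2)/k}$. $\square$

## 5 LOWER BOUNDS AND THE GAUSSIAN COMPARISON

The loss is convex, so a randomized estimator can be replaced by its conditional mean given the sample. We consider deterministic estimators.

### 5.1 Proof of Theorem 2(a)

Let $R$ be the supremum in the statement, and assume $R<\infty$. If $\mathbf x\in\{0,\mathbf u\}^n$ contains $j$ copies of $\mathbf u$, then

$$p^j(1-p)^{n-j}\,\|\tilde\mu(\mathbf x)-p\mathbf u\|^k\le R^k[p(1-p)]^{k/2},\qquad0<p<1 .$$

Letting $p\to0$ gives $\tilde\mu(\mathbf x)=0$ when $j<k/2$. Likewise, $\tilde\mu(\mathbf x)=\mathbf u$ when $n-j<k/2$. If $k>n+1$, these conclusions conflict at $j=\lfloor n/2\rfloor$, so $R=\infty$ in that case.

For $2\le k\le n$, let $j=k/2-\tau$ be the largest integer below $k/2$, where $0<\tau\le1$. The samples with exactly $j$ copies of $\mathbf u$ give

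$$R^k\ge\binom nj\sup_{0<p<1}p^{k-\tau}(1-p)^{n-k+\tau}=\binom nj e^{-nH((k-\tau)/n)} .$$

For $1\le j<n$ one has $\binom nj\ge e^{nH(j/n)}/\sqrt{8j}$ [9, Lemma 17.5.1]. Including the case $j=0$, it follows that $R^k\ge e^{\Psi(\tau)}/\sqrt{4k}$, where

$$\Psi(s)=nH\Big(\frac{k/2-s}n\Big)-nH\Big(\frac{k-s}n\Big).$$

Here $\Psi(0)=k\log\kappa(k/n)$. For $0<s<1$,

$$\Psi'(s)=\log\frac{k/2-s}{k-s}+\log\frac{n-k+s}{n-k/2+s}\ge\log\frac{1-s}2+\log\frac sk .$$

The last expression is negative, and its integral over $(0,1)$ is $-2-\log(2k)$. Hence $R^k\ge\kappa(k/n)^k/(4e^2k^{3/2})$. Since $4e^2<30$, the claim follows. $\square$

**Remark 5.1 (A bounded range of variances suffices).** Let $k\to\infty$ and $k/n\to0$. Fix $0<a<1$ and $0<\theta<1/2$. Require the normalized risk to be at most $R$ only at $p_1=ak/n$ and $p_2=k/n$.

Let $b(p)$ be the binomial probability of the count $\lfloor\theta k\rfloor$. Given this count, the sample has the same law under both parameters. The triangle inequality in $L^k$ therefore gives

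$$p_2-p_1\le R\sum_{i=1}^2\sqrt{p_i}\;b(p_i)^{-1/k}.$$

By Stirling's formula,

$$\liminf R\sqrt{n/k}\ge\frac{(1-a)(e/\theta)^\theta}{e+e^aa^{1/2-\theta}} .$$

The right side tends to $\sqrt{2/e}$ as $a\to0$ and then $\theta\to1/2$. In view of (6) below, every factor smaller than $\sqrt2$ is already forced by two laws whose variances have bounded ratio.

### 5.2 Proof of Theorem 1

Let $\gamma_k=\mathbb E|g|^k$ for a standard normal variable $g$. Projection on a top eigenvector gives $\mathcal G_k(\Sigma)\ge\sqrt\lambda\,\gamma_k^{1/k}$. Gaussian concentration gives $\mathbb P\{\|Z\|>\sqrt{\operatorname{tr}\Sigma}+s\sqrt\lambda\}\le e^{-s^2/2}$, and hence

$$\mathcal G_k(\Sigma)\le\sqrt\lambda\,\Big[\sqrt r+\sqrt2\,\Gamma(k/2+1)^{1/k}\Big].$$

By Stirling's formula, uniformly over $r\le\bar r=o(k)$,

$$\mathcal G_k(\Sigma)=(1+o(1))\sqrt{\lambda k/e}. \tag{6}$$

The laws $P_p$ have $r=1$ and $\lambda=p(1-p)$. The two parts of Theorem 2 therefore show that the minimax ratio is $(1+o(1))\sqrt{en/k}\,\kappa(k/n)$. Equation (1) gives its limit. $\square$

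### 5.3 Proof of Theorem 3

Fix $k>2$. For integers $j\ge0$, define

$$\rho_j=\inf_{z\in\mathbb R}\int_0^\infty\frac{|z-\theta|^k}{\theta^{k/2}}\,\frac{e^{-\theta}\theta^j}{j!}\,d\theta .$$

**Lemma 5.2 (Second-order Poisson risk).** *As $j\to\infty$,*

$$\rho_j=\gamma_k\Big[1+\frac{k(k-2)}{72\,j}+o(1/j)\Big].$$

The proof is in Appendix C. What matters is that the correction is positive and not summable.

**1. Passage to a Poisson model.** Suppose that the theorem fails. Then, along a sequence $n\to\infty$, there are estimators with

$$\mathcal R_k(\tilde\mu,P_p)^k\le(1+o(1))\,\gamma_k\,(p/n)^{k/2}$$

uniformly in $p$. Project each estimator on $\mathbf u$, and average it over the samples with $j$ copies of $\mathbf u$. Neither operation increases the risk. Let $z_j^{(n)}$ be $n$ times the resulting value. For fixed $\theta>0$, the choice $p=\theta/n$ gives

$$\sum_j\binom nj\Big(\frac\theta n\Big)^j\Big(1-\frac\theta n\Big)^{n-j}|z_j^{(n)}-\theta|^k\le(1+o(1))\,\gamma_k\theta^{k/2}.$$

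Taking $\theta=1$ shows that $z_j^{(n)}$ is bounded in $n$ for each $j$. A diagonal subsequence and Fatou's lemma give numbers $z_j$ such that

$$\sum_{j\ge0}\frac{e^{-\theta}\theta^j}{j!}\,\frac{|z_j-\theta|^k}{\theta^{k/2}}\le\gamma_k\qquad\text{for all }\theta>0. \tag{7}$$

**2. Averaging over $\theta$.** Integrate (7) against $e^{-b\theta}d\theta$ with $b>0$, and rescale $\theta$ by $1+b$. This gives

$$\frac{\gamma_k}b\ge\sum_{j\ge0}\rho_j(1+b)^{-j-1-k/2}.$$

By Lemma 5.2, there are $c>0$ and $j_0\ge1$ with $\rho_j\ge\gamma_k+c/j$ for $j\ge j_0$. Also,

$$\sum_{j\ge j_0}(1+b)^{-j-1-k/2}=\frac{(1+b)^{-j_0-k/2}}b\ge\frac1b-j_0-\frac k2 .$$

Consequently,

$$c\sum_{j\ge j_0}\frac{(1+b)^{-j-1-k/2}}j\le\gamma_k\Big(j_0+\frac k2\Big).$$

The left side diverges as $b\downarrow0$, which is a contradiction. $\square$

## 6 CONCLUSION

With unknown covariance, the Gaussian sharpness established in [1] for a prescribed quantile does not extend to any moment of order above two. When $k\to\infty$, $k=o(n)$, and the effective rank is $o(k)$, the loss is exactly $\sqrt2$. Two-point laws force this loss, and convexity along arcs shows that the geometry of $\mathbb R^d$ adds nothing to it at first order.

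We have not determined the minimax constant at a fixed $k>2$, or when the effective rank is comparable to $k$. We also make no claim about the running time of the estimator.

## A QUADRATIC LIKELIHOOD: PROOFS

### A.1 Proof of Lemma 2.1

The invertible matrix $T=\begin{pmatrix}1&0\\ m&\sqrt vI_d\end{pmatrix}$ satisfies $Ty_i=\xi(X_i)$ and $TT^\top=S(m,v)$. Thus $w$ is feasible exactly when $\frac1n\sum_iw_iy_iy_i^\top\preceq I$. For such $w$ and any $A$ in (2), concavity of the logarithm gives

$$\sum_i\log(w_i\,y_i^\top Ay_i)\le n\log\Big(\frac1n\sum_iw_i\,y_i^\top Ay_i\Big)\le0 .$$

Hence $\mathcal L_n(m,v)\le-\sum_i\log w_i$.

Conversely, let $A$ attain the maximum in (2). Every $y_i^\top Ay_i$ is positive, so we may put $w_i=1/(y_i^\top Ay_i)$. For a unit vector $h$, differentiation along the segment from $A$ to $hh^\top$ gives $\sum_iw_i(h^\top y_i)^2\le n$. This $w$ is feasible and attains equality. $\square$

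### A.2 Proof of Lemma 2.2

Put $z_i=(X_i-\mu)/\sqrt v$ and $V=\Sigma/v$.

**1. A mixture with expectation one.** Fix an integer $J\ge1$. For $\Theta=(s,\theta_0,\dots,\theta_J)\in\mathbb C\times(\mathbb C^d)^{J+1}$, define

$$f_\Theta(z)=|s+\theta_0^\top z|^2+\sum_{j=1}^J|\theta_j^\top z|^2,\qquad N(\Theta)=\mathbb Ef_\Theta(z_1)=|s|^2+\sum_{j=0}^J\theta_j^*V\theta_j .$$

The parameter has $D=1+d(J+1)$ complex coordinates. Let $\Pi_{\Theta,\eta}$ be the law of $\Theta$ plus independent circular complex Gaussian noise of variance $\eta$ in each coordinate. With $\Theta_*=(1,0,\dots,0)$, set

$$\mathcal E=\int\prod_{i=1}^n\frac{f_{\Theta'}(z_i)}{N(\Theta')}\;\Pi_{\Theta_*,\eta}(d\Theta').$$

Independence and Tonelli's theorem give $\mathbb E\mathcal E=1$.

**2. Smoothing.** Fix the sample, a parameter $\Theta$, and $0<\eta'\le\eta$. If $w\ne0$ is a complex vector and $\zeta$ is a centered circular complex Gaussian vector, then

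$$\mathbb E\log\|w+\zeta\|\ge\mathbb E\log\Big|\,\|w\|+\frac{w^*\zeta}{\|w\|}\Big|\ge\log\|w\| .$$

The second inequality holds because the average of $\log|a+e^{i\phi}b|$ over $\phi$ is $\log\max(|a|,|b|)$. Since $f_\Theta(z)$ is the squared norm of a complex linear function of $\Theta$, it follows that

$$\int\log f_{\Theta'}(z)\,\Pi_{\Theta,\eta'}(d\Theta')\ge\log f_\Theta(z).$$

Using $\log x\le x-1$ and the formula for Gaussian relative entropy, we also have

$$\int\log N\,d\Pi_{\Theta,\eta'}\le N(\Theta)-1+\eta'\big(1+(J+1)\operatorname{tr}V\big),$$

$$D_{\rm KL}(\Pi_{\Theta,\eta'}\|\Pi_{\Theta_*,\eta})\le\frac{\|\Theta-\Theta_*\|^2}\eta+D\log\frac\eta{\eta'} .$$

Apply the variational inequality $\log\int e^h\,d\Pi\ge\int h\,d\Pi'-D_{\rm KL}(\Pi'\|\Pi)$. For every sample and every $\Theta$, it yields

$$\sum_i\log f_\Theta(z_i)\le\log\mathcal E+\Big[n(N(\Theta)-1)+\frac{\|\Theta-\Theta_*\|^2}\eta\Big]+n\eta'\big(1+(J+1)\operatorname{tr}V\big)+D\log\frac\eta{\eta'}. \tag{8}$$

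**3. Decomposition of $A$.** Let $A$ attain the maximum in (2) at $(\mu,v)$. Completing the square gives

$$y_i^\top Ay_i=(a+b^\top z_i)^2+z_i^\top Mz_i,$$

where $0\le a\le1$, $M\succeq0$, and $\tau:=1-a^2=\|b\|^2+\operatorname{tr}M$. If $A_{11}=0$, the first row of $A$ vanishes, and we take $a=0$ and $b=0$. In all cases $(1-a)^2\le\tau$.

**4. Proof of (a).** Put $c=J/(J-1)\le2$. Take $\Theta=(a,b,\theta_1,\dots,\theta_J)$, where the $\theta_j$ are independent centered circular complex Gaussian vectors with covariance $M/(J-1)$. Write $\mathbb E_\Theta$ for expectation over these vectors.

For each $z$, the sum $\sum_{j\ge1}|\theta_j^\top z|^2$ is distributed as $z^\top Mz\cdot G/(J-1)$, where $G$ is a gamma variable of shape $J$ and scale one. Jensen's inequality gives $\mathbb E\log G\ge-\log\mathbb E(1/G)=\log(J-1)$. For $s_0,s_1\ge0$ not both zero, the function $x\mapsto\log(s_0+s_1e^x)$ is convex and nondecreasing. Therefore

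$$\mathbb E_\Theta\log f_\Theta(z_i)\ge\log(y_i^\top Ay_i).$$

Since $v\ge c^2\lambda$, we also have

$$\mathbb E_\Theta N(\Theta)-1\le-\tau+\frac{c\lambda\tau}v\le-\frac\tau J,\qquad\mathbb E_\Theta\|\Theta-\Theta_*\|^2\le(1+c)\tau\le3\tau .$$

Choose $\eta=\eta'=3J/n$ and average (8) over $\Theta$. The bracket has nonpositive mean, so

$$\mathcal L_n(\mu,v)\le\log\mathcal E+3J\big(1+(J+1)\operatorname{tr}V\big).$$

The parameter $\eta$ does not depend on the sample. Exponentiating and using $\mathbb E\mathcal E=1$ proves (a).

**5. Proof of (b).** Take $J=d$ and $\Theta=(a,b,\theta_1,\dots,\theta_d)$, where the $\theta_j$ are the columns of $M^{1/2}$. Then $f_\Theta(z_i)=y_i^\top Ay_i$. With $\varepsilon=1-\lambda/v$, we have $N(\Theta)-1\le-\varepsilon\tau$ and $\|\Theta-\Theta_*\|^2\le2\tau$.

Choose $\eta=2/(n\varepsilon)$ and $\eta'=1/n$. The bracket in (8) is nonpositive, and $\operatorname{tr}V\le d$. Hence

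$$\mathcal L_n(\mu,v)\le\log\mathcal E+D+D\log(2/\varepsilon),\qquad D=d^2+d+1 .$$

Exponentiating and taking expectations proves (b). $\square$

## B PROOFS OF THE GEOMETRIC LEMMAS

### B.1 Proof of Lemma 3.1

We use the following case of the extremal property of the matrix geometric mean. If $D_0,D_1$ are positive diagonal matrices, $w_i^j\ge0$, and $\sum_iw_i^jx_ix_i^\top\preceq D_j$ for $j=0,1$, then

$$M:=\sum_i\sqrt{w_i^0w_i^1}\,x_ix_i^\top\preceq(D_0D_1)^{1/2}. \tag{9}$$

Indeed, Cauchy–Schwarz gives $\|D_0^{-1/2}MD_1^{-1/2}\|_{\rm op}\le1$. The symmetric matrix $(D_0D_1)^{-1/4}M(D_0D_1)^{-1/4}$ is similar to $D_0^{-1/2}MD_1^{-1/2}$, so its eigenvalues are at most one.

Now fix the arc from $a$ to $b$. Let $h_1,\dots,h_{d-1}$ be an orthogonal basis of $\{0\}\times(b-a)^\perp$ whose vectors have length $\|b-a\|$. Then

$$S(m(p),v(p))=(1-p)\,\xi(a)\xi(a)^\top+p\,\xi(b)\xi(b)^\top+p(1-p)\sum_jh_jh_j^\top .$$

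The vectors $\xi(a),\xi(b),h_1,\dots,h_{d-1}$ form a basis of $\mathbb R^{d+1}$. A single congruence therefore transforms all these matrices into

$$D(p)=\operatorname{diag}\big(1-p,\ p,\ p(1-p)I_{d-1}\big).$$

Given $p_0,p_1\in(0,1)$, put

$$W=\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\le1,\qquad\bar p=\sqrt{p_0p_1}/W .$$

The point $\bar p$ is the midpoint of $p_0$ and $p_1$ in the coordinate $\omega$. Moreover,

$$(D(p_0)D(p_1))^{1/2}=\operatorname{diag}\big(W(1-\bar p),\ W\bar p,\ W^2\bar p(1-\bar p)I_{d-1}\big)\preceq W\,D(\bar p).$$

Let $w^0,w^1$ be optimal weights in Lemma 2.1 at $p_0,p_1$. By (9), the weights $\sqrt{w_i^0w_i^1}/W$ are feasible at $\bar p$. Writing $\ell(p)=\mathcal L_n(m(p),v(p))/n$, we obtain

$$\ell(\bar p)\le\frac{\ell(p_0)+\ell(p_1)}2+\log W .$$

The function $\operatorname{kl}(q,\cdot)$ satisfies the same relation with equality. The difference $\ell-\operatorname{kl}(q,\cdot)$ is thus midpoint convex in $\omega$. Since it is continuous, it is convex. $\square$

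### B.2 Proof of Lemma 3.2

**Part (a).** Let $F(t,p)$ be the logarithm of the left side, with $q=(1-\alpha)t+\alpha/2$. By the algebraic identity (4),

$$\partial_pF=\frac1{p-t}-\beta\,\frac{p-t}{p(1-p)} .$$

The ratio $(p-t)/\sqrt{p(1-p)}$ increases from $0$ to $\infty$ on $(t,1)$, with positive derivative. Hence $F(t,\cdot)$ has a unique maximizer $p(t)$. It is characterized by $\beta(p-t)^2=p(1-p)$ and is smooth in $t\in[0,1)$.

At $t=0$ we have $p(0)=\alpha$, and substitution gives $F(0,\alpha)=\log\kappa(\alpha)$. It remains to show that $F(t,p(t))$ is nonincreasing.

At $p=p(t)$, set

$$h=\frac{p-t}{p(1-p)}=\frac1{\beta(p-t)}>0 .$$

Since $\partial_pF=0$ there,

$$\frac d{dt}F(t,p(t))=\beta\Big[-h+\log\frac{p(1-q)}{q(1-p)}\Big].$$

The relations $t=p-hp(1-p)$ and $1/\beta=h^2p(1-p)$ give

$$\frac q{1-\alpha}=t+\frac1{2\beta}=p\Big[p+(1-p)\Big(1-h+\frac{h^2}2\Big)\Big],$$

$$\frac{1-q}{1-\alpha}=1-t+\frac1{2\beta}=(1-p)\Big[1-p+p\Big(1+h+\frac{h^2}2\Big)\Big].$$

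For $h\ge0$ we have $1+h+h^2/2\le e^h$ and $1-h+h^2/2\ge e^{-h}$. Therefore

$$\frac{p(1-q)}{q(1-p)}\le\frac{1-p+pe^h}{p+(1-p)e^{-h}}=e^h,$$

and the derivative is nonpositive.

**Part (b).** For $1/2\le t<s<1$ we have $s(1-s)\le t(1-t)-(s-t)^2$. Put $x=(p-t)/\sqrt{t(1-t)}$, which lies in $(0,1)$. Then

$$\operatorname{kl}(t,p)=\int_t^p\frac{s-t}{s(1-s)}\,ds\ge-\frac12\log(1-x^2).$$

The left side of (b) is therefore at most $x(1-x^2)^{\beta/2}$. This expression is maximized at $x^2=\alpha$, where it equals $e^{-H(\alpha)/(2\alpha)}$. Concavity gives $H(\alpha/2)\ge H(\alpha)/2$, so this value is at most $\kappa(\alpha)$. $\square$

## C PROOF OF THE POISSON EXPANSION

We prove Lemma 5.2. For large $j$, put $s=j+1-k/2>0$. Let $G_s$ be a gamma variable of shape $s$ and scale one, and set $W_s=(G_s-s)/\sqrt s$. Writing $z=s+t$ gives

$$\rho_j=\frac{s^{k/2}\,\Gamma(s)}{\Gamma(s+k/2)}\ \inf_{t\in\mathbb R}\mathbb E\Big|W_s-\frac t{\sqrt s}\Big|^k. \tag{10}$$

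By Stirling's formula, the first factor is $1-k(k-2)/(8s)+O(s^{-2})$.

Let $\varphi$ be the standard normal density, and let $\mathrm{He}_i$ denote the monic Hermite polynomials. For $|x|\le s^{1/8}$, Stirling's and Taylor's formulas show that the density of $W_s$ is

$$\varphi(x)\exp\Big\{\frac{x^3/3-x}{\sqrt s}+\frac{-x^4/4+x^2/2-1/12}{s}+O\Big(\frac{1+|x|^5}{s^{3/2}}\Big)\Big\}$$

$$=\varphi(x)\Big[1+\frac{\mathrm{He}_3(x)}{3\sqrt s}+\frac1s\Big(\frac{\mathrm{He}_4(x)}4+\frac{\mathrm{He}_6(x)}{18}\Big)+O\Big(\frac{1+|x|^9}{s^{3/2}}\Big)\Big].$$

By the Chernoff bound for gamma variables, the region $|x|>s^{1/8}$ contributes $o(s^{-2})$ to each fixed absolute moment. The same is true for the Gaussian terms.

Fix $t$, shift by $t/\sqrt s$, and use $(\varphi\,\mathrm{He}_i)'=-\varphi\,\mathrm{He}_{i+1}$. Up to an error of $O(s^{-3/2})$ in $L^1(|x|^kdx)$, the density of $W_s-t/\sqrt s$ is

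$$\varphi\cdot\Big[1+\frac{\mathrm{He}_3/3-t\,\mathrm{He}_1}{\sqrt s}+\frac1s\Big(\frac{t^2}2\mathrm{He}_2+\Big(\frac14-\frac t3\Big)\mathrm{He}_4+\frac{\mathrm{He}_6}{18}\Big)\Big].$$

The odd terms integrate to zero against $|x|^k$. The recursion $\gamma_{k+2}=(k+1)\gamma_k$ shows that $\gamma_k^{-1}\int|x|^k\,\mathrm{He}_i\,\varphi\,dx$ equals $k$, $k(k-2)$, and $k(k-2)(k-4)$ for $i=2,4,6$, respectively. Hence

$$s\Big(\gamma_k^{-1}\,\mathbb E\Big|W_s-\frac t{\sqrt s}\Big|^k-1\Big)\longrightarrow\frac{kt^2}2+k(k-2)\Big(\frac14-\frac t3+\frac{k-4}{18}\Big).$$

The functions on the left are convex in $t$, and the limit is a strictly convex quadratic. Their infima therefore converge to its minimum. That minimum is $5k(k-2)/36$, attained at $t=(k-2)/3$. Substituting in (10) and using $\frac5{36}-\frac18=\frac1{72}$ proves the lemma. $\square$
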